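# An Edge-Measure Analysis of Message Passing on Sparse Graphs: Short Proofs of Compactness, Universality and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Amran, Gilat and Levie proved universal approximation and generalization theorems for message passing neural networks (MPNNs) on sparse and dense graphs of every size. Their key result is that the space of bounded fiber operators with signals is compact in the DIDM-mover's distance. They reach it through a second limit theory, action convergence. We give a direct proof: push the vertex and edge measures forward to the space of Weisfeiler–Leman colors and take a weak limit. The limit is a bounded fiber operator in which every vertex is its own color. From this we derive the theorems in their original generality, using only standard measure theory.

## 1 Introduction

An MPNN accepts graphs of any size, so a theory of what it can approximate and learn needs one space containing all of its inputs. For sparse graphs, Amran, Gilat and Levie [1] proposed the space of *bofop-signals*. These are positive symmetric operators of bounded degree on a probability space, equipped with vertex features. Two of them are compared by the *DIDM-mover's distance*, a transport distance between their distributions of Weisfeiler–Leman (1-WL) colors.

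**The result to be proved.** The main result of [1] says that, for every depth, feature dimension and degree bound:

1. The space of bofop-signals is compact (Theorem 3.2).
2. MPNNs are uniformly equicontinuous on it and separate its points (Theorems 4.1 and 4.2).
3. Finite weighted graphs are dense in it (Theorem 4.3).
4. MPNNs approximate every continuous function on it (Theorem 5.1) and satisfy a uniform generalization bound (Theorem 5.2).

**The previous proof.** The difficulty lies in statement 1. The space of all color distributions is compact, but one must show that a limit of distributions arising from operators again arises from an operator. In [1] this takes five steps:

- The limit theorem of Backhausz and Szegedy [3] for the action metric is extended to signals.
- Symmetry and positivity are shown to survive action limits.
- MPNNs are redefined on profiles, which are sets of measures.
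- They are proved continuous in the action metric.
- A theorem of [11] converts convergence of outputs into convergence of color distributions.

**Our contribution.** We replace these steps by one weak limit and an induction over the rounds of 1-WL. The observation is that 1-WL is defined by identities of the form $Au=v$, with $u$ and $v$ *continuous* functions of the color. Such identities survive weak convergence of the vertex and edge measures. The complete argument is Appendix B, and it involves no profiles, action metric or neural networks.

We also prove statements 2–4, without relying on any result of [1] or [11]. The action metric plays no part in them. For completeness, Theorem 4.4 recovers the statements of [1] about bofop-signals in that metric as well.

### 1.1 Related Work

The definitions and statements come from [1], which contains the only earlier proof known to us. The closest method is that of Grebík and Rocha [7]. They introduced iterated degree measures and realized a distribution of them, at infinite depth, as an integral kernel on the color space itself. We borrow this choice of vertex set, but work at finite depth and allow singular edge measures.

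Symmetric measures appear as sparse graph limits in [9]. Their stability under weak limits parallels that of unimodularity [2]. Building a limit operator from the joint law of countably many functions is an idea of [3].

The remaining arguments adapt known ones. The layerwise Lipschitz and Stone–Weierstrass inductions follow [4, 11], and the partition argument for generalization follows [12]. Two devices come from [1]: compressing an operator to a partition, and using a signal as a test function in a profile.

## 2 Background

### 2.1 Basic Definitions

Fix $d,L\in\mathbb N_0$ and $r>0$. Probability spaces are standard Borel, and identities between functions on them hold almost everywhere. For a compact metric space $(X,\rho)$, let $\mathcal P(X)$ be the probability measures and $\mathscr M_{\le r}(X)$ the nonnegative measures of mass at most $r$. We use the following textbook facts [6, 8].

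- **Weak compactness.** Both spaces are compact in the weak topology, which is metrized by
$$\|\alpha-\beta\|_\rho=\sup\Big\{\int u\,d(\alpha-\beta):\ |u|\le1,\ \operatorname{Lip}(u)\le1\Big\}.$$
- **Kantorovich–Rubinstein duality.** For measures of equal mass, the least cost $\int\rho\,d\pi$ of a coupling $\pi$ equals $\sup\{\int u\,d(\alpha-\beta):\operatorname{Lip}(u)\le1\}$.
- **Stone–Weierstrass.** A unital subalgebra of $C(X)$ that separates points is dense.
- **Disintegration.** A measure on $\Omega^2$ with first marginal at most $r\mu$ has the form $\mu(dx)\,\nu_x(dy)$, for a Borel family of measures $\nu_x$ of mass at most $r$.

### 2.2 DIDM-Mover's Distance

The spaces of *iterated degree measures*, or colors, are
$$\mathcal H^0=[-1,1]^d,\qquad \mathcal H^{l+1}=\mathcal H^l\times\mathscr M_{\le r}(\mathcal H^l).$$
They are compact under the metrics
$$\rho_0(\tau,\sigma)=\|\tau-\sigma\|_2,\qquad \rho_{l+1}\big((\tau,\alpha),(\sigma,\beta)\big)=\rho_l(\tau,\sigma)+\|\alpha-\beta\|_{\rho_l}.$$
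We write $p_l$ for the truncation of a color to $\mathcal H^l$. An element of $\mathcal P(\mathcal H^L)$ is a *distribution of iterated degree measures* (DIDM).

For measures $\alpha,\beta$ of masses $a,b$ and a cost $c$, put
$$\mathbf{OT}_c(\alpha,\beta)=\inf_\pi\int c\,d\pi+|a-b|,$$
where $\pi$ has mass $\min(a,b)$ and marginals at most $\alpha$ and $\beta$. Define $d^0_{\rm IDM}=\rho_0$ and
$$d^{l+1}_{\rm IDM}\big((\tau,\alpha),(\sigma,\beta)\big)=d^l_{\rm IDM}(\tau,\sigma)+\mathbf{OT}_{d^l_{\rm IDM}}(\alpha,\beta).$$
The *DIDM-mover's distance* is $\delta=\mathbf{OT}_{d^L_{\rm IDM}}$ on $\mathcal P(\mathcal H^L)$.

**Lemma 2.1.** *The function $\delta$ is Borel, and there is $c=c(d,L,r)$ such that*
$$\|\Gamma-\Gamma'\|_{\rho_L}\le\delta(\Gamma,\Gamma')\le c\,\|\Gamma-\Gamma'\|_{\rho_L}.$$
*In particular, $\delta$ induces the weak topology.*

The proof is in Appendix A. This comparison spares us the triangle inequality for $\mathbf{OT}$, which can fail: two unit point masses more than $2$ apart are each at distance $1$ from the zero measure.

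## 3 Bofop Analysis

### 3.1 Bofops and Their Edge Measures

An *$r$-bofop* (bounded fiber operator) on $(\Omega,\mu)$ is a linear operator $A$ on $\mathcal L^1(\Omega)$ of norm at most $r$ that preserves nonnegativity and satisfies $\int w\,Au\,d\mu=\int u\,Aw\,d\mu$ for bounded $u,w$. A *bofop-signal* is a pair $(A,f)$ with $f:\Omega\to[-1,1]^d$ Borel. These pairs, over all $(\Omega,\mu)$, form $\mathcal{BF}^r_d$.

A *graph-signal* is a bofop-signal on a finite set with the uniform measure. Its operator is a symmetric nonnegative matrix with row sums at most $r$.

Every $r$-bofop has an *edge measure*: a finite symmetric measure $\eta$ on $\Omega^2$ such that
$$\int w\,Au\,d\mu=\int w(x)u(y)\,d\eta(x,y)\qquad\text{for all bounded Borel }u,w.\tag{1}$$
This is [3, Theorem 6.3]. It is a measure extension statement about a single operator, and it is already needed to define 1-WL. The marginals of $\eta$ are at most $r\mu$, because $\eta(\Omega\times E)=\|A\mathbf 1_E\|_1\le r\mu(E)$.

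Conversely, let $\eta$ be any symmetric measure with marginals at most $r\mu$. Write $\eta=\mu(dx)\,\nu_x(dy)$ and set $Au(x)=\int u\,d\nu_x$. Then (1) holds, and
$$\|Au\|_1\le\int|u(y)|\,d\eta\le r\|u\|_1.$$
So $A$ is an $r$-bofop. Thus *$r$-bofops correspond exactly to symmetric measures with marginals at most $r\mu$*. The measures $\nu_x$ are the *fibers* of $A$.

### 3.2 1-WL Algorithm on Bofop-Signals

The colorings $\gamma_l:\Omega\to\mathcal H^l$ of $(A,f)$ and its DIDM are
$$\gamma_0=f,\qquad\gamma_{l+1}(x)=\big(\gamma_l(x),(\gamma_l)_*\nu_x\big),\qquad\Gamma_{(A,f)}=(\gamma_L)_*\mu.$$
The distance $\delta$ between two bofop-signals is the distance between their DIDMs.

For $u\in C(\mathcal H^l)$, define $\hat u\in C(\mathcal H^{l+1})$ by $\hat u(\tau,\alpha)=\int u\,d\alpha$. The definition of $\gamma_{l+1}$ gives
$$A(u\circ\gamma_l)=\hat u\circ\gamma_{l+1}.\tag{2}$$

### 3.3 Compactness of the Space of Bofop-DIDMs

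The next lemma lets identities such as (2) pass to a limit.

**Lemma 3.1.** *Let $X$ be a compact metric space, let $A_n$ be $r$-bofops on $(\Omega_n,\mu_n)$, and let $g_n:\Omega_n\to X$ be Borel. Then $(g_n)_*\mu_n$ has a subsequential weak limit $\mu$, and there is an $r$-bofop $A$ on $(X,\mu)$, such that for all $u,v\in C(X)$,*
$$A_n(u\circ g_n)=v\circ g_n\ \text{ for every }n\quad\Longrightarrow\quad Au=v.$$

Taking $g_n$ to be the colorings gives the central result.

**Theorem 3.2.** *The set $\mathcal K=\{\Gamma_{(A,f)}:(A,f)\in\mathcal{BF}^r_d\}$ is compact. Equivalently, $(\mathcal{BF}^r_d,\delta)$ is compact.*

Both proofs are in Appendix B.

**Remark 3.3.** Corollary 5.3 of [1] adds that $\mathcal K\ne\mathcal P(\mathcal H^L)$. Suppose $L\ge1$ and $\tau\neq\sigma$ are points of $\mathcal H^{L-1}$. Let $\alpha$ have mass $r$ concentrated at $\sigma$. The point mass at $(\tau,\alpha)$ is not in $\mathcal K$, since $\gamma_{L-1}=\tau$ forces $A\mathbf 1_{\{\gamma_{L-1}=\sigma\}}=0$.

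This proves strictness except when $L=0$ or $(L,d)=(1,0)$. In those two cases equality holds, as shown by the zero operator and by multiplication operators, respectively.

## 4 MPNNs on Bofop-Signals

### 4.1 Basic Definition

An $L$-layer MPNN consists of Lipschitz maps
$$\varphi^{(0)}:\mathbb R^d\to[-1,1]^{d_0},\qquad\varphi^{(l)}:\mathbb R^{2d_{l-1}}\to[-1,1]^{d_l}\ \ (1\le l\le L),\qquad\psi:\mathbb R^{d_L}\to\mathbb R^p.$$
The ranges express the convention of [1] that hidden features lie in a cube. On $(A,f)$ the network computes
$$\mathfrak h^{(0)}=\varphi^{(0)}(f),\qquad\mathfrak h^{(l+1)}=\varphi^{(l+1)}\big(\mathfrak h^{(l)},A\mathfrak h^{(l)}\big),\qquad\mathfrak H(A,f)=\psi\Big(\int\mathfrak h^{(L)}d\mu\Big).$$
For fixed dimensions, $\mathcal{MP}_D$ is the class of networks whose maps are all $D$-Lipschitz.

### 4.2 Continuity and Separation Power

**Theorem 4.1.** *There is $\Lambda$, depending only on $D$, $L$ and the dimensions, such that every network in $\mathcal{MP}_D$ satisfies*
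$$\|\mathfrak H(A,f)-\mathfrak H(A',f')\|_2\le\Lambda\,\delta\big((A,f),(A',f')\big).$$

In particular, outputs are continuous functions on $\mathcal K$.

**Theorem 4.2.** *The scalar outputs of $L$-layer MPNNs form a unital subalgebra of $C(\mathcal K)$ that separates points. Moreover, $(A_n,f_n)\to(A,f)$ in $\delta$ if and only if $\mathfrak H(A_n,f_n)\to\mathfrak H(A,f)$ for every such network.*

Both theorems are proved in Appendix C.

### 4.3 Density of Graphs

By Theorem 4.2, approximating a bofop-signal only requires approximating network outputs. Appendix D does this by an $\mathcal L^1$ estimate on hidden features.

**Theorem 4.3.** *Graph-signals are dense in $(\mathcal{BF}^r_d,\delta)$.*

### 4.4 The Action Metric

Nothing else in the paper depends on this subsection. For Borel $v:\Omega\to[-1,1]^k$, let $\mathrm D_{(A,f)}(v)$ be the law of $(v,Av,f)$. The *profile* $\mathrm S_k(A,f)$ is the set of all these laws. Let $W$ be the Wasserstein distance with $\ell_1$ cost, and $d_H$ the associated Hausdorff distance. The *action metric* is
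$$d_M\big((A,f),(A',f')\big)=\sum_{k\ge0}2^{-k}d_H\big(\mathrm S_k(A,f),\mathrm S_k(A',f')\big).$$

**Theorem 4.4.**

1. *The space $(\mathcal{BF}^r_d,d_M)$ is compact.*
2. *The maps $(A,f)\mapsto(A,\mathfrak h^{(L)})$ and $(A,f)\mapsto\mathfrak H(A,f)$ are Lipschitz in $d_M$, uniformly over $\mathcal{MP}_D$.*
3. *Convergence in $d_M$ implies convergence in $\delta$.*

The proof is in Appendix F, where part 1 is a second application of Lemma 3.1.

## 5 Theoretical Applications

The results of this section are proved in Appendix E.

### 5.1 Universal Approximation

**Theorem 5.1.** *Every $\delta$-continuous function $\mathcal{BF}^r_d\to\mathbb R$ is a uniform limit of outputs of $L$-layer MPNNs.*

### 5.2 Generalization Bound for MPNNs

Let $\kappa(\varepsilon)$ be the least number of $\delta$-balls of radius $\varepsilon$, centered in $\mathcal K$, that cover $\mathcal K$. It is finite by Theorem 3.2 and Lemma 2.1. A distribution of bofop-signals labeled by $C$ classes induces a Borel probability measure $P$ on $\mathcal K\times[C]$. Let $P_N$ be the empirical measure of $N$ independent samples from $P$.

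**Theorem 5.2.** *Let $\varepsilon,\theta>0$, $H,B\ge0$ and $0<q<1$. With probability at least $1-q$, the bound*
$$\Big|\int F\,dP-\int F\,dP_N\Big|\le2H\varepsilon^\theta+B\left(\sqrt{\frac{C\kappa(\varepsilon)}N}+\sqrt{\frac{2\log(1/q)}N}\right)$$
*holds simultaneously for all $F$ satisfying $|F(x,y)-F(x',y)|\le H\delta(x,x')^\theta$ and $\sup F-\inf F\le2B$.*

To apply it, take $F(x,y)=\mathcal E(\Theta(x),e_y)$. Here $\mathcal E$ is an $L_2$-Lipschitz loss, $e_y$ is a standard basis vector, and $\Theta$ is any $\theta$-Hölder hypothesis with constant $L_1$. Then one may take
$$H=L_1L_2,\qquad 2B=L_2\big(L_1(\operatorname{diam}\mathcal K)^\theta+\sqrt2\big).$$
Any bound on $|F|$ also serves as $B$. By Theorem 4.1 this covers $\mathcal{MP}_D$, with $\theta=1$ and $L_1=\Lambda$. Letting $N\to\infty$ and then $\varepsilon\to0$ shows that the generalization error vanishes uniformly over $\mathcal{MP}_D$.

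The rate in [1] is expressed through $\xi(\varepsilon)=\varepsilon^{-2\theta}\kappa(\varepsilon)^2\log\kappa(\varepsilon)$. If $\kappa(\varepsilon)\ge2$ and $N/(2C)\ge\xi(\varepsilon)$, then both $C\kappa(\varepsilon)/N$ and $2/N$ are at most $\varepsilon^{2\theta}/2$. Our bound is then at most
$$\varepsilon^\theta\Big(2H+\tfrac B{\sqrt2}\big(1+\sqrt{\log(1/q)}\big)\Big).$$
This is the rate $\xi^{-1}(N/2C)^\theta$ of [1, Appendix N], with the size of the loss entering through $B$. The failure probability is $q$ in place of $Cq+4C^2/N$.

## 6 Conclusion

Bofop-DIDMs form a compact set because symmetry, the degree bound and the 1-WL recursion can all be tested against continuous functions on the color space. Universality and generalization on sparse graphs therefore do not depend on action convergence.

**Limitations.** As in [1], the approximating graphs are weighted and may have loops, and the generalization bound is stated through a covering number. We do not treat the auxiliary results in the appendices of [1] on operators that are not bofops.

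# Appendix

## A Comparison of Distances

*Proof of Lemma 2.1.* We show by induction that $d^l_{\rm IDM}$ is lower semicontinuous and that $\rho_l\le d^l_{\rm IDM}\le c_l\rho_l$, starting from $c_0=1$. Assume this at level $l$, and write $\mathbf{OT}$ for $\mathbf{OT}_{d^l_{\rm IDM}}$.

The constraints on a plan $\pi$ are closed under weak limits of $(\alpha,\beta,\pi)$. Plans of bounded mass form a compact set, and their cost is lower semicontinuous. Hence $\mathbf{OT}$ is lower semicontinuous.

Let $\alpha,\beta$ have masses $a\le b$ with $b>0$, and put $t=\|\alpha-\beta\|_{\rho_l}\ge b-a$. A plan $\pi$ moves all of $\alpha$ and leaves mass $b-a$ of $\beta$ unmatched. So for $1$-Lipschitz $u$ with $|u|\le1$,
$$\int u\,d(\alpha-\beta)\le\int\rho_l\,d\pi+(b-a).$$
This gives $t\le\mathbf{OT}(\alpha,\beta)$.

For the upper bound, $\beta'=(a/b)\beta$ has mass $a$ and satisfies $\|\alpha-\beta'\|_{\rho_l}\le2t$. After subtracting a constant, every $1$-Lipschitz function is bounded by $\Delta=\max(1,\operatorname{diam}_{\rho_l}\mathcal H^l)$. Duality therefore gives a coupling of $\alpha$ and $\beta'$ with $\rho_l$-cost at most $2\Delta t$. Thus
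$$t\le\mathbf{OT}(\alpha,\beta)\le c_{l+1}t,\qquad c_{l+1}=2c_l\Delta+1.$$
This completes the induction. The same estimate for probability measures at level $L$ is the lemma. ∎

## B Compactness of the Space of Bofop-DIDMs

*Proof of Lemma 3.1.* Let $\eta_n$ be the edge measure of $A_n$, and put
$$\tilde\mu_n=(g_n)_*\mu_n,\qquad\tilde\eta_n=(g_n\times g_n)_*\eta_n.$$
These are measures of bounded mass on $X$ and $X^2$, so along a subsequence they converge weakly to some $\mu$ and $\eta$. Each $\tilde\eta_n$ is symmetric with marginals at most $r\tilde\mu_n$. Testing against continuous functions shows that $\eta$ is symmetric with marginals at most $r\mu$. So $\eta$ is the edge measure of an $r$-bofop $A$ on $(X,\mu)$.

If $A_n(u\circ g_n)=v\circ g_n$ for all $n$, then by (1),
$$\int w(x)u(y)\,d\tilde\eta_n=\int wv\,d\tilde\mu_n\qquad\text{for all }w\in C(X).$$
Both integrands are continuous. In the limit, $\int w\,Au\,d\mu=\int wv\,d\mu$ for all $w\in C(X)$, so $Au=v$. ∎

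*Proof of Theorem 3.2.* Given a sequence $(A_n,f_n)$, apply Lemma 3.1 with $X=\mathcal H^L$ and $g_n$ the order-$L$ coloring of $(A_n,f_n)$. Along a subsequence, $\Gamma_{(A_n,f_n)}\to\mu$ weakly, and hence in $\delta$. Since $p_l\circ g_n$ is the order-$l$ coloring, (2) shows that the limit bofop satisfies
$$A(u\circ p_l)=\hat u\circ p_{l+1}\qquad(l<L,\ u\in C(\mathcal H^l)).$$

Give $A$ the signal $f=p_0$, and let $\gamma_l$ be the colorings of $(A,f)$. We claim that $\gamma_l=p_l$ for all $l\le L$. This is true for $l=0$. If it is true for some $l<L$, then
$$\hat u\circ\gamma_{l+1}=A(u\circ\gamma_l)=A(u\circ p_l)=\hat u\circ p_{l+1}.$$
Outside a single null set, this holds for all $u$ in a countable dense subset of $C(\mathcal H^l)$. The integrals of these functions determine a measure, so $\gamma_{l+1}$ and $p_{l+1}$ have the same last coordinate. Their other coordinates agree by the induction hypothesis.

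Thus $\gamma_L$ is the identity, and $\mu=\Gamma_{(A,f)}\in\mathcal K$. ∎

## C Continuity and Separation Power of MPNNs

Given a network, define $\mathfrak f^{(l)}:\mathcal H^l\to[-1,1]^{d_l}$ by
$$\mathfrak f^{(0)}=\varphi^{(0)},\qquad\mathfrak f^{(l+1)}(\tau,\alpha)=\varphi^{(l+1)}\Big(\mathfrak f^{(l)}(\tau),\int\mathfrak f^{(l)}d\alpha\Big).$$
These maps are continuous, and (2) gives $\mathfrak h^{(l)}=\mathfrak f^{(l)}\circ\gamma_l$ by induction. Hence
$$\mathfrak H(A,f)=\psi\Big(\int\mathfrak f^{(L)}\,d\Gamma_{(A,f)}\Big).\tag{3}$$

*Proof of Theorem 4.1.* The map $\mathfrak f^{(0)}$ is $D$-Lipschitz. Suppose $\mathfrak f^{(l)}$ is $\Lambda_l$-Lipschitz for $\rho_l$, and put $M_l=\max(\Lambda_l,\sqrt{d_l})$. Taking inner products with unit vectors gives
$$\Big\|\int\mathfrak f^{(l)}\,d(\alpha-\beta)\Big\|_2\le M_l\|\alpha-\beta\|_{\rho_l}.$$
So $\mathfrak f^{(l+1)}$ is $DM_l$-Lipschitz for $\rho_{l+1}$. At level $L$, the same inequality, (3) and Lemma 2.1 give the theorem with $\Lambda=DM_L$. ∎

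*Proof of Theorem 4.2.* Let $\mathcal A_l\subset C(\mathcal H^l)$ consist of the real multiples of the functions $\mathfrak f^{(l)}$ with $d_l=1$. It contains the constants. Two networks can be run side by side by concatenating their channels. Their last update can then be followed by $(s,t)\mapsto st$ or by $(s,t)\mapsto(as+bt)/(|a|+|b|)$. Both are Lipschitz maps $[-1,1]^2\to[-1,1]$, so $\mathcal A_l$ is an algebra.

We show by induction that $\mathcal A_l$ separates points. The algebra $\mathcal A_0$ contains the coordinate functions. If $\mathcal A_l$ separates points, it is dense by Stone–Weierstrass, so it also separates finite measures. Given $(\tau,\alpha)\ne(\sigma,\beta)$, some scalar $\mathfrak f^{(l)}$ therefore satisfies
$$\Big(\mathfrak f^{(l)}(\tau),\int\mathfrak f^{(l)}d\alpha\Big)\ne\Big(\mathfrak f^{(l)}(\sigma),\int\mathfrak f^{(l)}d\beta\Big).$$
A Lipschitz map $\varphi^{(l+1)}:\mathbb R^2\to[-1,1]$ that distinguishes these two points completes the step.

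Thus $\mathcal A_L$ is dense. By (3) with $\psi$ the identity, scalar outputs separate DIDMs. They form a unital algebra by the same side-by-side construction. Indeed, a readout is only evaluated on a cube, so it may be taken bounded, and bounded Lipschitz functions form an algebra.

Convergence in $\delta$ implies convergence of outputs by Theorem 4.1. Conversely, suppose all outputs converge. Every subsequential limit of $\Gamma_{(A_n,f_n)}$ has the same outputs as $\Gamma_{(A,f)}$, and so equals it. By compactness the whole sequence converges. ∎

## D Density of Graphs

*Proof of Theorem 4.3.* Since $\Omega$ is standard Borel, some Borel map $\pi:[0,1]\to\Omega$ pushes Lebesgue measure to $\mu$. Let $Uu=u\circ\pi$, and let $E:\mathcal L^1[0,1]\to\mathcal L^1(\Omega)$ be conditional expectation given $\pi$. These are mutually adjoint positive contractions with $EU=I$. So $UAE$ is an $r$-bofop, and $(UAE,Uf)$ has hidden features $U\mathfrak h^{(l)}$. It has the same outputs as $(A,f)$, and hence the same DIDM. We may therefore assume that $\Omega=[0,1]$ with Lebesgue measure.

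Let $\Pi_n$ average over $n$ equal intervals $I_1,\dots,I_n$. It is a self-adjoint positive contraction. Also $\Pi_nu\to u$ in $\mathcal L^1$, first for continuous $u$ and then, by density, for all $u$. Hence the $r$-bofops $A_n=\Pi_nA\Pi_n$ satisfy $A_nu\to Au$ for all $u\in\mathcal L^1$, and $f_n=\Pi_nf\to f$.

Fix a network, and let $\mathfrak h_n^{(l)}$ be its features on $(A_n,f_n)$. In each channel,
$$\|A_n\mathfrak h_n^{(l)}-A\mathfrak h^{(l)}\|_1\le r\|\mathfrak h_n^{(l)}-\mathfrak h^{(l)}\|_1+\|(A_n-A)\mathfrak h^{(l)}\|_1.$$
Since the updates are Lipschitz, induction gives $\mathfrak h_n^{(l)}\to\mathfrak h^{(l)}$ in $\mathcal L^1$. So the outputs converge.

Each $\mathfrak h_n^{(l)}$ is constant on the intervals $I_i$. On such functions $A_n$ acts by the matrix
$$a_{ij}=n\int_{I_i}A\mathbf 1_{I_j}.$$
This matrix is symmetric and nonnegative, with column sums $n\|A\mathbf 1_{I_j}\|_1\le r$. Together with the values of $f_n$, it defines a graph-signal with the same outputs as $(A_n,f_n)$. By Theorem 4.2 these graph-signals converge to $(A,f)$. ∎

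## E Universal Approximation and Generalization

*Proof of Theorem 5.1.* A $\delta$-continuous function takes equal values on bofop-signals with the same DIDM. It therefore defines a continuous function on $\mathcal K$, which is compact by Theorem 3.2. Apply Stone–Weierstrass to the algebra of Theorem 4.2. ∎

*Proof of Theorem 5.2.* Make the balls of an $\varepsilon$-cover disjoint and split them by label. This partitions $\mathcal K\times[C]$ into at most $C\kappa(\varepsilon)$ Borel cells $Q_j$. On each cell, $F$ is within $H\varepsilon^\theta$ of its value at the corresponding center and label. After subtracting a constant we have $|F|\le B$, and so
$$\Big|\int F\,d(P-P_N)\Big|\le2H\varepsilon^\theta+BT,\qquad T=\sum_j|P(Q_j)-P_N(Q_j)|.$$

The variable $T$ does not depend on $F$. By Cauchy–Schwarz,
$$\mathbb ET\le\sum_j\sqrt{P(Q_j)/N}\le\sqrt{C\kappa(\varepsilon)/N}.$$
McDiarmid's inequality [10] concerns a function of $N$ independent samples that changes by at most $c$ when one sample changes. It states that the function exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(Nc^2))$. Apply it to $T$ with $c=2/N$ and $t=\sqrt{2\log(1/q)/N}$. ∎

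## F The Action Metric

*Proof of Theorem 4.4.* For vector-valued functions, $\|\cdot\|_1$ denotes the sum of the $\mathcal L^1$ norms of the coordinates.

**Part 1.** Take a sequence $(A_n,f_n)$. The nonempty closed subsets of a compact metric space form a compact space under $d_H$ [5, Theorem 7.3.8]. Passing to a diagonal subsequence, we may assume that $\mathrm S_k(A_n,f_n)$ converges to a closed set $T_k$ for every $k$. For each $k$ and each $\sigma$ in a countable dense subset of $T_k$, choose $v_n^\sigma$ with $\mathrm D_{(A_n,f_n)}(v_n^\sigma)\to\sigma$.

Append all the functions $v_n^\sigma$ to $f_n$. This gives signals with values in one countable power of $[-1,1]$. Build the color spaces and colorings with this power as $\mathcal H^0$; identity (2) is unchanged. Let
$$X=\mathcal H^0\times\prod_{l\ge0}\mathscr M_{\le r}(\mathcal H^l),$$
and let $g_n:\Omega_n\to X$ record the colors of all orders. Lemma 3.1 gives a further subsequence, a measure $\mu$ and a bofop $A$. Let $f$ be the coordinate projection with $f\circ g_n=f_n$.

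Call $u\circ p_l$, for $u\in C(\mathcal H^l)$, a *cylinder function*. Let $v$ be a $k$-tuple of $[-1,1]$-valued cylinder functions. By (2) there is a continuous $\hat v$ with $A_n(v\circ g_n)=\hat v\circ g_n$ for all $n$. Hence $Av=\hat v$, and
$$\mathrm D_{(A_n,f_n)}(v\circ g_n)=(v,\hat v,f)_*(g_n)_*\mu_n\longrightarrow\mathrm D_{(A,f)}(v).$$
It follows that $\mathrm D_{(A,f)}(v)\in T_k$. By Stone–Weierstrass and truncation, such $v$ are $\mathcal L^1$-dense among all Borel maps $X\to[-1,1]^k$. Moreover,
$$W\big(\mathrm D_{(A,f)}(v),\mathrm D_{(A,f)}(v')\big)\le(1+r)\|v-v'\|_1.$$
Therefore $\mathrm S_k(A,f)\subset T_k$.

Taking $v$ to be the coordinates that store $v_n^\sigma$ gives $\sigma\in\mathrm S_k(A,f)$. So $\mathrm S_k(A,f)$ is dense in $T_k$, and each term of $d_M((A_n,f_n),(A,f))$ tends to zero. The $k$-th term is $O((k+d)2^{-k})$ uniformly in $n$, so the sum tends to zero.

**Part 2.** Here implied constants depend on $D,L,r$ and the dimensions, but not on $k$. Put $m=d_0+\dots+d_L$ and take
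$$\varepsilon>d_H\big(\mathrm S_{k+m}(A,f),\mathrm S_{k+m}(A',f')\big).$$
Given $w:\Omega\to[-1,1]^k$, choose a tuple $(w',v^{(0)},\dots,v^{(L)})$ on $\Omega'$ such that
$$W\Big(\mathrm D_{(A,f)}(w,\mathfrak h^{(0)},\dots,\mathfrak h^{(L)}),\ \mathrm D_{(A',f')}(w',v^{(0)},\dots,v^{(L)})\Big)<\varepsilon.\tag{4}$$
Each of the quantities
$$\|v^{(0)}-\varphi^{(0)}(f')\|_1,\qquad\|v^{(l)}-\varphi^{(l)}(v^{(l-1)},A'v^{(l-1)})\|_1$$
is the integral of an $O(1)$-Lipschitz function against the second law in (4). The same function has integral zero against the first law, so each quantity is $O(\varepsilon)$.

Let $\mathfrak h'^{(l)}$ be the features on $(A',f')$, and put $e_l=\|v^{(l)}-\mathfrak h'^{(l)}\|_1$. Then $e_0=O(\varepsilon)$ and
$$e_l\le O(\varepsilon)+D\sqrt{d_l}\,(1+r)\,e_{l-1},$$
so $e_L=O(\varepsilon)$. Project the two laws in (4) to those of $(w,Aw,\mathfrak h^{(L)})$ and $(w',A'w',v^{(L)})$, and replace $v^{(L)}$ by $\mathfrak h'^{(L)}$ at cost $e_L$. Doing the same with the two inputs exchanged gives
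$$d_H\big(\mathrm S_k(A,\mathfrak h^{(L)}),\mathrm S_k(A',\mathfrak h'^{(L)})\big)\le O(1)\,d_H\big(\mathrm S_{k+m}(A,f),\mathrm S_{k+m}(A',f')\big).$$
Summing with weights $2^{-k}$ proves the first claim, at the price of a factor $2^m$.

The term $k=0$ on the left bounds the distance between the means of $\mathfrak h^{(L)}$ and $\mathfrak h'^{(L)}$. Applying $\psi$ proves the second claim.

**Part 3.** By part 2, convergence in $d_M$ implies convergence of every output. Apply Theorem 4.2. ∎
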